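# An Asymptotically Optimal Randomized Schröder Method for Zeros of High Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimality of known methods for multiple zeros is a local property. We determine the cost of finding such zeros with no initial guess and no separation from the other zeros. Fix a non-integer $\kappa>1$, and put $k=\lfloor\kappa\rfloor$ and $L=\ln(1/\varepsilon)$. For every complex polynomial of degree at most $\kappa m$, a randomized variant of Schröder's method lists at most $k$ points. With probability tending to one as $\varepsilon\to0$, they approximate within $\varepsilon$ all zeros of multiplicity at least $m$ in the unit disc. The method evaluates the polynomial and its derivative, in exact arithmetic, at $(k+o(1))L/\ln L$ points, however large $m$ is. It also applies to a class of holomorphic functions. For $m\ge kL^3$ we prove the matching lower bound, including the constant $k$, for all randomized methods that use a fixed number of derivatives at each point. Deterministic methods need a number of points proportional to the degree.

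**Keywords:** multiple zeros; Schröder's method; global convergence; randomized methods; optimal rate of convergence

## 1. Introduction

Repeated eigenvalues and repeated poles of transfer functions lead to an equation

$$\Theta(x)=0 \tag{1}$$

whose required solution has a known multiplicity $m>1$. The classical tool is Schröder's method [1],

$$x_{l+1}=x_l-\frac{\Theta(x_l)\Theta'(x_l)}{\Theta'(x_l)^2-\Theta(x_l)\Theta''(x_l)} . \tag{2}$$

Behl et al. [2] removed the second derivative from Equation (2) and obtained a family of fourth-order methods. Like those of Li et al. [3] and Zhou et al. [4], these have the form

$$y_l=x_l-\frac{2m}{m+2}\frac{\Theta(x_l)}{\Theta'(x_l)},\qquad x_{l+1}=x_l-\frac{\Theta(x_l)}{\Theta'(x_l)}\,\Phi\!\left(\frac{\Theta'(y_l)}{\Theta'(x_l)}\right). \tag{3}$$

They are called optimal because they attain the order conjectured by Kung and Traub [5], whose conjecture has recently been proved by Colbrook [6].

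The order, however, describes only the iterates that are already much closer to the required zero than to any other. It does not tell us how many evaluations are needed to find that zero.

The global algorithms of Renegar [7] and Becker et al. [8], and Zeng's method for multiple zeros [9], start from all coefficients of a polynomial. If only evaluations are available, Louis and Vempala [10] find the largest zero of a real-rooted polynomial of degree $d$ from $O(\ln d\,\ln(1/\varepsilon))$ values. Pan [11,12] treats complex zeros. His randomized root-radius estimate, for instance, uses a number of values proportional to the number of zeros in a disc [12, Theorem 4]. We know of no published result that determines the cost of locating the multiple zeros of a complex polynomial.

We pose the problem as follows. For $\kappa>1$, let $\mathcal H(m,\kappa)$ consist of the functions

$$\Theta=Pe^{H}\ \text{ on } |x|<2,\qquad \deg P\le\kappa m,\qquad |H'|\le\kappa m, \tag{4}$$

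where $P\ne0$ is a polynomial and $H$ is holomorphic. This class contains every nonzero polynomial of degree at most $\kappa m$.

A *target* is a zero of multiplicity at least $m$ in $|x|\le1$. A finite set is a *$\rho$-cover* if every target lies within $\rho$ of it. There are at most $\lfloor\kappa\rfloor$ targets, and we ask for an $\varepsilon$-cover of at most that size. A listed point may also mark a tight cluster of zeros.

A *node* is a point at which $\Theta$ and $\Theta'$ are evaluated. A method knows $m,\kappa,\varepsilon$. It chooses each node as a measurable function of the earlier answers and of its random choices. Arithmetic is exact, and $L=\ln(1/\varepsilon)$ throughout.

We prove that, for fixed non-integer $\kappa$ and $m\ge\lfloor\kappa\rfloor L^3$, the number of nodes that is necessary and sufficient for success with probability $1/2$ is

$$\left(\lfloor\kappa\rfloor+O\!\left(\frac{\ln\ln L}{\ln L}\right)\right)\frac{L}{\ln L}. \tag{5}$$

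The upper bound holds for every $m$. Thus, the best error after $q$ nodes that can be guaranteed uniformly in $m$ is $q^{-(1+o(1))q/\lfloor\kappa\rfloor}$. This rate is faster than linear and slower than every order above one. A randomly perturbed Schröder iteration attains it, and no fixed number of higher derivatives improves it.

## 2. Development of the Randomized Method

Let $\mu$ give mass $1/m$ to each zero of $P$, counted with multiplicity. Then

$$F(x):=\frac{\Theta'(x)}{m\Theta(x)}=\int\frac{d\mu(t)}{x-t}+h(x),\qquad \mu(\mathbb C)\le\kappa,\quad |h|\le\kappa . \tag{6}$$

Every target has mass at least $1$. We write $D(c,\rho)$ for a closed disc and $M(c,\rho)=\mu(D(c,\rho))$. All nodes in this section have continuous distributions, so they almost surely avoid the zeros of $\Theta$.

Equation (2) is Newton's method for $1/F$. Replacing the derivative by a divided difference, in the spirit of King [13], gives

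$$S(x,y)=\frac{xF(x)-yF(y)}{F(x)-F(y)} .$$

For every point $r$, it has the error equation

$$S(x,y)-r=\frac{(x-r)F(x)-(y-r)F(y)}{F(x)-F(y)} . \tag{7}$$

The mean of $(x-r)F(x)$ over a circle about $r$ is the mass inside that circle. For random $x$ and $y$, the numerator in Equation (7) is therefore governed by the mass at distances between $|x-r|$ and $|y-r|$. The total mass is bounded, so most steps of a long run are very accurate.

We detect and repair the remaining steps by counting zeros. The Cauchy sums used for this go back to Schönhage [14], and randomized counting tests appear in Pan's work [11,12]. Verifying Schröder-type steps by counts, with subdivision as a fallback, is an idea used in [8].

**Lemma 1.** *Let $0<\eta\le1/8$, $0<\delta\le1/2$, $|c|\le3/2$ and $0<\rho\le1/8$. From $O(\eta^{-1}\ln(2\kappa)\ln(1/\delta))$ random nodes, with an absolute implied constant, one can compute a real number $U(c,\rho)$ such that, with probability at least $1-\delta$,*

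$$(1-\eta)M(c,\rho)-\eta\le U(c,\rho)\le(1+\eta)M(c,2\rho)+\eta . \tag{8}$$

**Proof.** Let $z=\rho e^{u+i\theta}$, where $u\in[0,\ln2]$ and $\theta\in[0,2\pi]$ are independent and uniform. For $\omega=e^{2\pi i/K}$, put

$$X=\frac1K\sum_{j=1}^{K}z\omega^jF(c+z\omega^j)=\int\frac{d\mu(t)}{1-((t-c)/z)^K}+\sum_{l\ge1}h_{lK-1}z^{lK},$$

where $h_j$ are the Taylor coefficients of $h$ at $c$. Since $|h_j|\le\kappa2^j$ and $|z|\le1/4$, the last sum has modulus at most $\kappa2^{-K}$.

Let $s(t)=\big|\ln|(t-c)/z|\big|$. The integrand differs from the indicator of $|t-c|<|z|$ by a geometric series, whose mean square in $\theta$ is $(e^{2Ks(t)}-1)^{-1}$. With $M=M(c,|z|)$, this yields

$$\mathbb E_\theta|X-M|\le\int\big(e^{2Ks(t)}-1\big)^{-1/2}d\mu(t)+\kappa2^{-K}. \tag{9}$$

The function $\varphi(v)=\ln(1+M(c,\rho e^v))$ is nondecreasing, with total increase at most $\ln(1+\kappa)$. By the Hardy–Littlewood inequality, the maximal function of a measure on $\mathbb R$ of total mass $a$ exceeds $\lambda$ on a set of length at most $3a/\lambda$ [15, Theorem 7.4]. Put $\Lambda=72\ln(1+\kappa)$ and apply this to $d\varphi$ with $\lambda=\Lambda/2$. Outside a set of $u$ of length $1/12$, hence with probability at least $7/8$,

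$$\varphi(u+s)-\varphi(u-s)\le\Lambda s\qquad\text{for all } s>0 .$$

For such $u$, we have $\mu\{t:s(t)<s\}\le(1+M)(e^{\Lambda s}-1)$. If $K\ge2\Lambda$, the integral in Equation (9) is consequently at most

$$(1+M)\int_0^\infty\big(e^{2Ks}-1\big)^{-1/2}\Lambda e^{\Lambda s}\,ds=O\big((1+M)\Lambda/K\big).$$

A suitable $K=O(\Lambda/\eta)$ makes the right side of Equation (9) at most $\eta(1+M)/8$. By Markov's inequality, $\operatorname{Re}X$ then satisfies Equation (8) with probability at least $3/4$. We take for $U$ the median of $O(\ln(1/\delta))$ independent copies. $\square$

We call $U(c,\rho)$ a *count*, and call it *correct* if Equation (8) holds.

**Halving step.** Let $\mathcal C$ be a $2\rho$-cover, with $\rho\le1/2$. Consider the points $c\in(\rho/5)\mathbb Z[i]$ with $|c|\le1+\rho/5$ that lie within $3\rho$ of $\mathcal C$. Keep those with $U(c,\rho/5)\ge1-2\eta$. Return a maximal subset of the kept points whose mutual distances exceed $4\rho/5$.

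**Lemma 2.** *The halving step uses at most $31^2|\mathcal C|$ counts. If they are correct, it returns a $\rho$-cover with at most $\kappa/(1-4\eta)$ points, each satisfying $M(c,\rho)\ge1/2$.*

**Proof.** A disc of radius $3\rho$ contains at most $31^2$ lattice points. Each target is within $\rho/5$ of a considered point. That point is kept, so it is within $4\rho/5$ of a returned point.

Every kept point satisfies $M(c,2\rho/5)\ge(1-3\eta)/(1+\eta)\ge1-4\eta$. For the returned points these discs are disjoint, which bounds their number. $\square$

If a halving step returns more points than Lemma 2 allows, the method stops with failure.

We now fix $\kappa$, assume that $L$ is large, and set

$$k=\lfloor\kappa\rfloor,\qquad \eta=\min\left\{\frac{k+1-\kappa}{8(k+1)},\frac1{8(1+\kappa)}\right\},\qquad \delta=L^{-2},\qquad b=\lceil\ln^2L\rceil .$$

Let $B$ be the largest power of two not exceeding $L/\ln^9L$. Since $\kappa/(1-4\eta)<k+1$, halving steps return at most $k$ points. Moreover, correct counts satisfy

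$$M(c,\rho)-\tfrac18\le U(c,\rho)\le M(c,2\rho)+\tfrac18 . \tag{10}$$

**The scheme.** Starting from the $1$-cover $\{0\}$, apply halving steps until $\rho=B^{-2}$. Then repeat the following stage until $\rho\le\varepsilon$.

1. For each point $c$ of the current $\rho$-cover, put $\rho_l=\rho B^{-l}$ and $c_{-1}=c_0=c$, and perform the *run*
$$\begin{aligned}x_l&=c_l+\rho_l\xi_l &&(-1\le l<b),\\ c_{l+1}&=S(x_l,x_{l-1}) &&(0\le l<b).\end{aligned} \tag{11}$$
The $\xi_l$ are independent and uniform on the annulus $2\le|\xi|\le3$.

2. Reject the run as soon as a denominator vanishes or $|c_{l+1}-c|>2\rho$. Accept a completed run exactly when
$$U(c_b,2\rho_b)\ge U(c,3\rho)-\tfrac12 . \tag{12}$$

3. If all runs are accepted, treat their end points $c_b$ as a $4\rho_b$-cover and apply one halving step. Otherwise, *repair* the stage by applying halving steps to the old cover until the radius is $2\rho_b$. In both cases, continue with $\rho:=2\rho_b$.

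The scheme stops with failure if the repairs would use more than $L/\ln^2L$ nodes in total.

**Theorem 1.** *Let $m\ge1$, $\kappa>1$ and $\Theta\in\mathcal H(m,\kappa)$.*

*(i) For fixed $\kappa$ and large $L$, the scheme uses at most $\big(k+O(\ln\ln L/\ln L)\big)L/\ln L$ nodes. With probability $1-O(1/\ln L)$, it returns an $\varepsilon$-cover with at most $k=\lfloor\kappa\rfloor$ points. The constants depend only on $\kappa$.*

*(ii) For every $\kappa$ and every $L\ge2$, halving steps alone give an $\varepsilon$-cover with at most $2\kappa$ points, with probability at least $1-1/L$. They use $O(\kappa L\ln(2\kappa)\ln(\kappa L))$ nodes, with an absolute constant.*

**Proof.** For (ii), take $\eta=1/8$. By Lemma 2, there are $O(\kappa L)$ counts. It suffices to let $\delta$ be a small constant times $1/(\kappa L^2)$ in Lemma 1.

For (i), the scheme makes $O(L)$ counts, each with $O(\ln L)$ nodes. All of them are correct with probability $1-O(1/L)$.

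*Accepted runs lose no target.* An accepted run has $D(c_b,4\rho_b)\subset D(c,3\rho)$. If its counts are correct, Equations (10) and (12) give

$$M(c,3\rho)-M(c_b,4\rho_b)\le\tfrac12+\tfrac18+\tfrac18<1 .$$

Hence, every target in $D(c,\rho)$ lies in $D(c_b,4\rho_b)$. Together with Lemma 2, this shows that the scheme maintains a cover. It remains to bound the cost of the repairs.

*The mass that affects a stage.* To the stage of radius $\rho$, we attach

$$w(s)=\min\{1,\ s/\rho_b,\ B\rho/s\},\qquad W=\iint w(|t-t'|)\,d\mu(t)\,d\mu(t'),$$

with $w(0)=0$. The radii of the stages form a fixed geometric sequence with ratio $2B^{-b}$. Each $s>0$ lies in at most two of the intervals $[\rho_b,B\rho]$. The values $w(s)$ for the other stages form two geometric series, each with sum at most $2$. Therefore,

$$\sum_{\text{stages}}(W+B\rho)\le6\kappa^2+1 . \tag{13}$$

*The probability of rejection.* Consider a run from $c$, and suppose that all earlier counts were correct and that $W\le1/8$. Since $M(c,\rho)\ge1/2$, there is a point $r\in D(c,\rho)$ with

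$$\int w(|t-r|)\,d\mu(t)\le2W .$$

Put $M_0=M(r,\rho_b)$. As $w=1$ on $[\rho_b,7\rho]$, we obtain

$$M(r,7\rho)\le M_0+\tfrac14,\qquad \tfrac14\le M_0\le\kappa . \tag{14}$$

Suppose that $|c_l-r|\le\rho_l$, which holds for $l=-1$ and $l=0$. Then $\rho_l\le|x_l-r|\le4\rho_l$. Given the past, $x_l$ is uniform on an annulus of area $5\pi\rho_l^2$, so for every $t$,

$$\mathbb E\,|x_l-t|^{-1}=O\big(1/\max\{\rho_l,|t-r|\}\big).$$

For $Y_l=(x_l-r)F(x_l)$, Equation (6) gives

$$Y_l-M_0=\int_{|t-r|\le\rho_b}\frac{t-r}{x_l-t}\,d\mu(t)+\int_{|t-r|>\rho_b}\frac{x_l-r}{x_l-t}\,d\mu(t)+(x_l-r)h(x_l).$$

Because $\rho_b\le\rho_l\le B\rho$, the expected modulus of each integrand is $O(w(|t-r|))$. Thus, $\mathbb E|Y_l-M_0|=O(W+B\rho)$, and the inequality

$$|Y_l-M_0|\le\frac1{80B} \tag{15}$$

fails with conditional probability $O(B(W+B\rho))$.

If Equation (15) holds up to the index $l\ge0$, then for large $B$,

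$$|F(x_l)|\ge\frac1{20\rho_l},\qquad |F(x_{l-1})|\le\frac{\kappa+1}{B\rho_l}\le\frac1{40\rho_l}.$$

The error equation (7) now yields

$$|c_{l+1}-r|\le\frac{2}{80B}\cdot40\rho_l=\rho_{l+1}.$$

This continues the induction and also gives $|c_{l+1}-c|\le2\rho$.

If Equation (15) holds throughout the run, then $D(r,\rho_b)\subset D(c_b,2\rho_b)$. In addition, $D(c,6\rho)\subset D(r,7\rho)$. By Equations (10) and (14), correct counts satisfy $U(c_b,2\rho_b)\ge M_0-1/8$ and $U(c,3\rho)\le M_0+3/8$. The run is therefore accepted.

Call a run *unlucky* if all earlier counts were correct and either $W>1/8$ or Equation (15) fails for some $l$. In both cases, the probability of this is $O(bB(W+B\rho))$. By Equation (13), the expected number of unlucky runs is $O(bB)$.

*The number of nodes.* When all counts are correct, only unlucky runs cause repairs. One repair uses $O(b\ln B\ln L)=O(\ln^4L)$ nodes. The repairs caused by unlucky runs thus have expected cost $O(bB\ln^4L)=O(L/\ln^3L)$. By Markov's inequality, they exceed the allowance with probability $O(1/\ln L)$.

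There are at most $T=1+L/(b\ln B-\ln2)$ stages. Their runs use at most

$$k(b+1)T=\left(k+O\!\left(\frac{\ln\ln L}{\ln L}\right)\right)\frac L{\ln L}$$

nodes. The acceptance tests, the other halving steps and the repairs add $O(T\ln L+\ln^2L)+L/\ln^2L=O(L/\ln^2L)$ nodes. $\square$

## 3. Optimality of the Scheme

Exact values can carry arbitrarily many digits, so a lower bound cannot come from counting bits. We instead surround each multiple zero by nested rings of other zeros. Each ring conceals the position of everything inside it. The rings come from a polynomial analogue of the elementary factors of Weierstrass [15, Chapter 15].

**Lemma 3.** *For integers $N,p\ge1$, let*

$$E_{N,p}(w)=(1-w)^N\sum_{l=0}^{p}\binom{N+l-1}{l}w^l .$$

*Then $E_{N,p}(w)=1+O(w^{p+1})$ as $w\to0$, and $|E_{N,p}(w)-1|\le2^{-p}e^{5N|w|}$ for $|w|\le1/4$.*

**Proof.** The sum is a section of the series of $(1-w)^{-N}$. The omitted tail is $O(w^{p+1})$, and its modulus is at most $2^{-p}(1-2|w|)^{-N}\le2^{-p}e^{4N|w|}$. Finally, $|1-w|^N\le e^{N|w|}$. $\square$

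**Theorem 2.** *Fix an integer $J\ge1$ and $0<\sigma\le1$. There is a constant $C=C(J,\sigma)$ with the following property. Let $L\ge C$, and let $k,m$ be integers with $1\le k\le e^{L/\ln L}$ and $m\ge kL^3$. Consider any randomized method that receives $\Theta,\Theta',\dots,\Theta^{(J-1)}$ at*

$$q\le\left(1-C\,\frac{\ln\ln L}{\ln L}\right)\frac{kL}{\ln L} \tag{16}$$

*nodes, chosen anywhere in $\mathbb C$. Then there is a monic polynomial of degree at most $(1+\sigma)km$ such that:*

- *all its zeros lie in $|x|\le1$, and $k$ of them have multiplicity exactly $m$;*
- *the probability that each of these $k$ zeros has a node within distance $\varepsilon$ is at most $10/\ln L$.*

**Proof.** We construct a random polynomial on which every deterministic method succeeds with probability at most $10/\ln L$. Averaging over the random choices of a method then proves the theorem, as in Yao [16]. We may assume that $q\ge1$ and that no node is repeated. All estimates below hold for $L$ large in terms of $J$ and $\sigma$.

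*Nested discs.* Put

$$A=\ln L,\qquad \rho_j=\frac{(LA)^{-j}}{10k},\qquad R_j=\frac{\rho_j}A,$$

so that $\rho_{j+1}=R_j/L$. Let $n$ be the largest integer with $R_n\ge\varepsilon$, that is,

$$n=\left\lfloor\frac{L-\ln(10kA)}{\ln(LA)}\right\rfloor .$$

Then $n\le L/\ln L$. For a suitable $C$, Equation (16) gives

$$q(1+1/A)\le kn . \tag{17}$$

For $1\le\nu\le k$ and $0\le j\le n$, let $u_{\nu,j}$ be independent and uniform in the unit disc. Define

$$c_{\nu,-1}=\frac\nu{2k},\qquad c_{\nu,j}=c_{\nu,j-1}+\rho_ju_{\nu,j},\qquad \Delta_{\nu,j}=D(c_{\nu,j},2R_j).$$

The discs $\Delta_{\nu,0}$ are disjoint and lie in $|x|\le0.7$. Furthermore, $\Delta_{\nu,j+1}\subset D(c_{\nu,j},R_j)$. We write $c$ for the family of all centers.

*The polynomial.* Put $Q=Jq$, $p=\lfloor\sigma m/(2n)\rfloor$ and $N_j=m+(n-j)p\le2m$. Then

$$p\ge\frac{\sigma m\ln L}{3L}\ge kL^2,\qquad Q\le\frac{JkL}{\ln L}. \tag{18}$$

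For $0\le j<n$, let

$$E_{\nu,j}(x)=E_{N_{j+1},p}\!\left(\frac{c_{\nu,j+1}-c_{\nu,j}}{x-c_{\nu,j}}\right).$$

The argument has modulus at most $1/L$ when $|x-c_{\nu,j}|\ge R_j$. Lemma 3 and Equation (18) therefore give

$$|E_{\nu,j}(x)-1|\le2^{-p}e^{10m/L}\le e^{-p/2}\qquad\text{for }|x-c_{\nu,j}|\ge R_j . \tag{19}$$

By the definition of $E_{N,p}$,

$$(x-c_{\nu,j})^{N_j}E_{\nu,j}(x)=(x-c_{\nu,j+1})^{N_{j+1}}G_{\nu,j}(x),$$

where $G_{\nu,j}$ is a monic polynomial of degree $p$. Its zeros lie in $D(c_{\nu,j},R_j)$ by Equation (19). Telescoping shows that

$$\Pi_c(x):=\prod_{\nu=1}^k\Big[(x-c_{\nu,0})^{N_0}\prod_{j=0}^{n-1}E_{\nu,j}(x)\Big]=\prod_{\nu=1}^k\Big[(x-c_{\nu,n})^m\prod_{j=0}^{n-1}G_{\nu,j}(x)\Big].$$

Call $g(x)=x^Q+\sum_{l<Q}\gamma_lx^l$ *admissible* if all $|\gamma_l|\le1/Q$. Choose an admissible $g$ uniformly and independently of $c$, and put

$$\Theta=g\,\Pi_c .$$

This polynomial is monic, its zeros lie in $|x|\le1$, and its degree is $kN_0+Q\le(1+\sigma)km$. Almost surely, none of the other factors vanishes at $c_{\nu,n}$, so this zero has multiplicity exactly $m$.

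*The density of the answers.* Fix a deterministic method and a time $0\le t<q$. Take its first $t$ nodes, and complete them to nodes $x_1,\dots,x_q$ by appending the smallest unused integers $\ge2$. Let $y\in\mathbb C^Q$ list the answers at these nodes. The vector $y$ determines $x_1,\dots,x_q$, and also the next node $x'$ of the method.

If $\Pi_c$ vanishes at no $x_s$, Hermite interpolation gives exactly one monic polynomial $g_{c,y}$ of degree $Q$ for which $g_{c,y}\Pi_c$ produces the answers $y$. Given $c$, the density of $y$ is

$$f(y)\,\prod_{s=1}^q|\Pi_c(x_s)|^{-2J}\;\mathbf 1\{g_{c,y}\text{ is admissible}\}, \tag{20}$$

where $f$ does not depend on $c$. Indeed, for fixed nodes the map $(\gamma_l)\mapsto y$ is affine. Its determinant is a confluent Vandermonde determinant times $\prod_s\Pi_c(x_s)^J$. For adaptive nodes, the conditional density of each answer given the earlier ones is the same as for fixed nodes. Multiplying these conditional densities gives the same formula.

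The event $\Pi_c(x_s)=0$ has probability zero. By induction on $s$, the centers and the earlier answers have a joint density, and for fixed $x$ the value $\Pi_c(x)$ is a nonzero polynomial in $c$.

*The inner centers remain hidden.* Let $j_\nu$ be the number of discs among $\Delta_{\nu,0},\dots,\Delta_{\nu,n}$ that contain one of the first $t$ nodes. Call $c_{\nu,j}$ *exposed* if $j\le j_\nu$.

Whether $j_\nu=j$ is decided by $y$ and the centers $c_{\nu,l}$ with $l\le j$. Hence, given $y$ and the exposed centers, the remaining $u_{\nu,j}$ have a density proportional to Equation (20) with respect to their original uniform law.

Let $c$ and $c'$ have the same exposed centers. Let $\Gamma$ be the union of the positively oriented circles $|x-c_{\nu,j_\nu}|=R_{j_\nu}$, over those $\nu$ with $j_\nu<n$. All nodes lie outside these circles, at distance at least $\varepsilon$ from them.

The products $\Pi_c$ and $\Pi_{c'}$ differ only in the factors $E_{\nu,j}$ with $j\ge j_\nu$. Thus, $\Pi_c=(1+\beta)\Pi_{c'}$, where $\beta$ is holomorphic on and outside $\Gamma$. By Lemma 3 and Equation (19), it satisfies there

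$$|\beta|\le5kn\,e^{-p/2}\le e^{-p/3},\qquad \beta(x)=O(x^{-p-1})\quad(x\to\infty). \tag{21}$$

Suppose that $g=g_{c,y}$ is admissible, and let $\Omega(x)=\prod_s(x-x_s)^J$. The difference $g_{c',y}-g$ is the Hermite interpolant of $\beta g$ at the zeros of $\Omega$. Since $p\ge Q$, the function $\beta g$ vanishes at infinity. Interpolating the kernel in its Cauchy integral yields

$$g_{c',y}(x)-g(x)=\frac1{2\pi i}\oint_\Gamma\beta(\zeta)g(\zeta)\,\frac{1-\Omega(x)/\Omega(\zeta)}{x-\zeta}\,d\zeta .$$

For $|x|=1$ and $\zeta\in\Gamma$, we have $0.3\le|x-\zeta|\le2$ and $|g(\zeta)|\le2$. We also have $|x-x_s|/|\zeta-x_s|\le1+2/\varepsilon\le3/\varepsilon$. The length of $\Gamma$ is at most $2\pi/10$. By Equation (18),

$$\max_{|x|=1}|g_{c',y}(x)-g(x)|\le2e^{-p/3}(3/\varepsilon)^Q\le e^{-p/4}.$$

The same bound holds for every coefficient of the difference.

Except with probability $2Q^2e^{-p/4}\le L^{-2}$, the true coefficients satisfy $|\gamma_l|\le1/Q-e^{-p/4}$ for all $l$. In that case, $g_{c',y}$ is admissible for *every* choice $c'$ of the unexposed centers. This last property depends only on $y$ and the exposed centers.

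When it holds, the values of Equation (20) for any two choices differ by a factor of at most $(1+e^{-p/3})^{2Q}\le2$. Consequently, with probability at least $1-L^{-2}$, the conditional law of the unexposed $u_{\nu,j}$ is at most twice their uniform law.

*The progress made by one node.* Let $I_t$ be the increase of $\sum_\nu j_\nu$ caused by $x'$. This node lies in at most one $\Delta_{\nu,0}$. For $s\ge1$, the inequality $I_t>s$ requires $x'$ to lie in each of $\Delta_{\nu,j_\nu+1},\dots,\Delta_{\nu,j_\nu+s}$, whose centers are unexposed.

Under the uniform law, each of these events has probability at most $(2R_j/\rho_j)^2=4/A^2$, given the preceding centers. Since $I_t\le n+1$, we obtain

$$\mathbb E\,(I_t-1)_+\le2\sum_{s\ge1}\left(\frac4{A^2}\right)^s+\frac n{L^2}\le\frac{10}{A^2}.$$

This holds for every $t$, so $Z=\sum_{t<q}(I_t-1)_+$ has mean at most $10q/A^2$.

If each $c_{\nu,n}$ has a node within $\varepsilon\le R_n$, then all $k(n+1)$ discs have been entered. By Equation (17), this forces $Z\ge kn-q\ge q/A$. Markov's inequality bounds the probability of that event by $10/A$. $\square$

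**Corollary 1.** *Fix a non-integer $\kappa>1$, put $k=\lfloor\kappa\rfloor$, and let $L$ be large and $m\ge kL^3$. Consider the randomized methods that, for every $\Theta\in\mathcal H(m,\kappa)$, return an $\varepsilon$-cover of at most $k$ points with probability at least $1/2$. The least worst-case number of nodes of such a method is given by Equation (5). This remains true if each node supplies any fixed number of further derivatives, and if $\Theta$ is known to be a monic polynomial of degree at most $\kappa m$ with all zeros in $|x|\le1$.*

**Proof.** Theorem 1(i) gives the upper bound. For the lower bound, regard the returned points as at most $k$ further nodes, and apply Theorem 2 with $\sigma=\kappa/k-1$. $\square$

Randomization cannot be removed from Theorem 1.

**Proposition 1.** *Let $\kappa>1$, $k=\lfloor\kappa\rfloor$ and $k\varepsilon^2<1$. Suppose that a deterministic method receives $\Theta,\dots,\Theta^{(J-1)}$ at $q\le(\kappa-1)m/J$ nodes and returns at most $k$ points. Then, for some monic polynomial of degree at most $\kappa m$, these points are not an $\varepsilon$-cover.*

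**Proof.** Answer at each node as for the constant function $1$. By comparison of areas, the unit disc contains a point $r$ that is not a node and is farther than $\varepsilon$ from all returned points. Let $g$ be monic of degree $Jq$, with $g,\dots,g^{(J-1)}$ equal to the corresponding derivatives of $(x-r)^{-m}$ at every node. The polynomial $(x-r)^mg(x)$ produces the given answers and has the target $r$. $\square$

## 4. Particular Forms

**Case 1: A dominant zero.** For fixed $1<\kappa<2$, there is at most one target, and the scheme returns at most one point. If a target exists, its error after $q$ nodes is at most $q^{-(1+o(1))q}$, with probability tending to one. No randomized method with a fixed number of derivatives per node has a better exponent uniformly in $m$. The optimal error therefore behaves like $1/q!$ on the logarithmic scale.

**Case 2: Eigenvalue problem.** Let $\mathbf A$ be a complex $d\times d$ matrix with spectral radius at most $1$. For its characteristic polynomial, $\Theta'(x)/\Theta(x)=\operatorname{tr}(xI-\mathbf A)^{-1}$. For fixed $\kappa$, Theorem 1 covers all eigenvalues of algebraic multiplicity at least $d/\kappa$, with probability tending to one, using $(\lfloor\kappa\rfloor+o(1))L/\ln L$ such traces. Neither diagonalizability nor a spectral gap is needed, and the count does not depend on $d$.

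**Case 3: The fourth-order methods.** A step of Equation (3) uses the two nodes $x_l$ and $y_l$. Under the assumptions of Corollary 1, a successful method made of such steps needs at least $(k/2-o(1))L/\ln L$ of them in the worst case. This holds for every weight function, and for every rule of starting and restarting that uses only the computed values and random choices. It holds even though the exact multiplicity is known.

**Case 4: Growing ratio of degree to multiplicity.** Let $2\le\kappa\le e^{L/\ln L}$ and $m\ge\kappa L^3$, with $L$ large. Apply Theorem 2 with $k=\lfloor\kappa/2\rfloor$ and $\sigma=1$. Finding an $\varepsilon$-cover of at most $2\kappa$ points with probability $1/2$ then needs at least a constant times $\kappa L/\ln L$ nodes. Hence, Theorem 1(ii) is optimal in this range up to powers of $\ln\kappa$ and $\ln L$.

**Remark 1.** Some lower bound on $m$ is necessary in Theorem 2, because $\lceil(d+1)/2\rceil$ nodes determine a polynomial of degree $d$. Equation (5) describes the range in which the degree is large compared with the number of required digits. It does not conflict with the local order of a method on one fixed function. We do not claim that the condition $m\ge kL^3$ is the weakest possible.

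**Remark 2.** For an integer $\kappa\ge2$, our theorems place the leading constant between $\kappa-1$ and $\kappa$. If values of $\Theta$ and $\Theta'$ are counted separately, as in [5], they place it between $\lfloor\kappa\rfloor$ and $2\lfloor\kappa\rfloor$ for non-integer $\kappa$. We have not determined these two constants.

## 5. Concluding Remarks

For a fixed non-integer bound $\kappa$ on the ratio of degree to multiplicity, and for $m\ge\lfloor\kappa\rfloor L^3$, locating the zeros of multiplicity at least $m$ costs asymptotically $\lfloor\kappa\rfloor L/\ln L$ nodes. A secant form of Schröder's method, with one randomly perturbed node per step and occasional counts, attains this cost for every $m$. In the range of the lower bound, neither a higher local order nor a fixed number of further derivatives reduces the leading term. Deterministic methods admit no bound independent of the degree.

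The parameters $b$ and $B$ were chosen for the asymptotic proof and require very large $L$. We report no numerical experiments. Practical parameter choices and the effect of rounding errors remain to be studied.
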